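# An optimal O(P log(2 + T²/P)) algorithm for the capacitated economic lot-sizing problem with non-decreasing capacities and piecewise polynomial non-speculative costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacitated economic lot-sizing problem (CLSP) with T periods, non-decreasing capacities and non-speculative costs, not necessarily concave. If the costs consist of P polynomial pieces of bounded degree in total, we solve it in O(P log(2 + T²/P)) arithmetic operations. If they can only be evaluated, we solve it in O(T²) operations. The first bound is optimal among algebraic computation trees for 3T ≤ P ≤ T², and the second is optimal in the evaluation model. Both lower bounds hold for stationary capacities and concave costs, for which the previous running time was O(T³).

**Keywords:** capacitated economic lot-sizing problem; non-speculative costs; dynamic programming; lower bounds

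## 1. Introduction

In the capacitated economic lot-sizing problem (CLSP), known demands for one product must be met over T periods at minimum production and holding cost, with a limit on the output of each period. The problem is NP-hard even for very simple costs (Bitran and Yanasse, 1982). For stationary capacities and concave costs, Florian and Klein (1971) give an O(T⁴) algorithm. The time drops to O(T³) for linear holding costs (van Hoesel and Wagelmans, 1996), for fixed-plus-linear production costs (Ou, 2012), and for non-speculative costs (Piñeyro et al., 2013). Recently, Papadopoulos (2026a) handles all concave costs in O(T³α(T)) time or O(T³) expected time, where α is the inverse Ackermann function.

Faster algorithms are known when production costs are fixed-plus-linear. Van Vyve (2007) obtains O(T² log T) for a constant batch size, linear holding costs and non-speculative unit costs. For non-increasing set-up and unit costs, Chung and Lin (1988) obtain O(T²) with non-decreasing capacities and linear holding costs, and Chen et al. (2008) consider general holding costs. Feng et al. (2011) obtain O(T log T) for non-increasing set-up costs, stationary capacities and convex holding costs.

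Our main result improves the theorem of Piñeyro et al. (2013). We keep their two non-speculative conditions, drop concavity, and allow non-decreasing capacities. For costs with P polynomial pieces of bounded degree, the running time is **O(P log(2 + T²/P))**. This is **O(T log T)** when each function has a bounded number of pieces. For arbitrary cost functions that can be evaluated in constant time, it is **O(T²)** (Theorem 1). We prove matching lower bounds within the class of Piñeyro et al., in the models and range stated in the abstract (Theorem 2).

For stationary capacities we also obtain results under just one of the two conditions. With convex holding costs, the condition restricting the set-up costs can be dropped, and piecewise polynomial instances take O(P log T) time (Theorem 3). With concave costs, the other condition can be dropped, and O(T²α(T)) time suffices (Theorem 4).

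Section 2 formulates the problem. Section 3 identifies a dominant class of plans, and Section 4 computes the best plan in that class. Section 5 proves the lower bounds, Section 6 weakens the assumptions, and Section 7 concludes.

## 2. Notation and mathematical formulation

All demands, capacities, production quantities and stocks belong to a set G, which is either ℤ or ℝ. Period t has demand $D_t\ge0$, capacity $C_t$, production cost $f_t$ with $f_t(0)=0$, and holding cost $h_t$. Throughout, $0<C_1\le\dots\le C_T$, and we put $C_0=C_1$. The problem is

$$\min\sum_{t=1}^T\{f_t(x_t)+h_t(y_t)\}$$

subject to:

$$y_t=y_{t-1}+x_t-D_t,\qquad 0\le x_t\le C_t,\qquad y_t\ge0,\qquad t=1,\dots,T,\tag{1}$$

$$y_0=y_T=0.\tag{2}$$

For non-decreasing costs, requiring $y_T=0$ loses nothing. For concave costs and integer data, the continuous problem has an integer optimal extreme point, so it is solved by taking G = ℤ.

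We consider two forms of input.

- *Explicit costs.* The functions $f_t$ on $(0,C_t]$ and $h_t$ on $[0,\infty)$ are given as sorted lists of intervals, each with a polynomial of degree at most a constant κ. Jumps are allowed. The two lists of period t have $p_t$ pieces together, and $P=\sum_t p_t$.
- *Oracle costs.* A value of $f_t$ or $h_t$ can be obtained in one operation.

Each arithmetic operation or comparison takes unit time. Logarithms are to base 2, and T ≥ 2.

We first apply the standard shift of excess demand to earlier periods. Let $L_T=0$ and $L_{t-1}=\max\{0,L_t+D_t-C_t\}$. By backward induction, every feasible plan has $y_t\ge L_t$, so the instance is infeasible if $L_0>0$. Otherwise, replace $y_t$ by $y_t-L_t$, the function $h_t(\cdot)$ by $h_t(\cdot+L_t)$, and $D_t$ by

$$d_t=D_t+L_t-L_{t-1}=\min\{C_t,D_t+L_t\}.$$

In linear time this gives an equivalent instance, with no more pieces, in which $0\le d_t\le C_t$. We work with this instance and write $R_t=d_1+\dots+d_t$, with $R_0=0$. Note that the stock now never decreases in a period that produces at capacity.

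## 3. The lean plans of the CLSP

In this section we show that the stock can be kept below the capacity, and that the decision to produce is governed by a threshold.

**Definition 1.** The costs are *non-speculative* if the following inequalities hold for all periods i < j and all quantities in G. For $0<a\le C_i$ and $b_t\ge a$,

$$f_i(a)+\sum_{t=i}^{j-1}h_t(b_t)\ \ge\ \sum_{t=i}^{j-1}h_t(b_t-a)+f_j(a).\tag{3.1}$$

For $0<\delta\le a\le C_i$, $b_t\ge\delta$ and $0<c\le C_j-\delta$,

$$f_i(a)+\sum_{t=i}^{j-1}h_t(b_t)+f_j(c)\ \ge\ f_i(a-\delta)+\sum_{t=i}^{j-1}h_t(b_t-\delta)+f_j(c+\delta).\tag{3.2}$$

Thus a whole lot can be postponed to an idle period, and any part of a lot to an active period, at no extra cost. For G = ℤ, condition (3.2) follows by iterating its case δ = 1. Hence conditions (6.1) and (6.2) of Piñeyro et al. (2013) imply ours. Each condition is preserved by the shift of Section 2.

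For example, let $f_t(x)=K_t+c_tx$ for x > 0, with $K_t\ge0$ and $c_t$ non-increasing in t, and let each $h_t$ be any non-decreasing function. Then (3.2) holds. If $K_t$ is also non-increasing, then (3.1) holds.

**Definition 2.** A *t-plan* is a vector $(x_1,\dots,x_t)$ that satisfies (1) in periods 1, …, t, starting from $y_0=0$. It is *lean* if $y_s<C_s$ for all s ≤ t. We denote by $V_t(y)$ the infimum of the costs of the t-plans with $y_t=y$, and by $W_t(y)$ the infimum over the lean ones. An empty infimum is +∞.

In particular, $V_0$ and $W_0$ are 0 at zero and +∞ elsewhere. The next proof adapts the postponement arguments used for linear costs by Bitran and Yanasse (1982) and Chung and Lin (1988).

**Proposition 1.** *If the costs are non-speculative, every feasible plan can be replaced by a lean feasible plan of no greater cost. Hence the optimal value is $W_T(0)$.*

**Proof.** Let t be the first period with $y_t\ge C_t$. Since $y_{t-1}<C_{t-1}\le C_t$, we have $0<x_t\le y_t$.

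While $x_t>0$, let j be the first period after t with $x_j<C_j$. This period exists, because otherwise $y_T\ge y_t>0$. Moreover, $y_s\ge y_t\ge x_t$ for t ≤ s < j. If $x_j=0$, move the whole lot $x_t$ to period j. Otherwise move $\min\{x_t,C_j-x_j\}$ units. The move is feasible and, by (3.1) or (3.2), does not increase the cost. It also preserves $y_t-x_t\ge0$.

Each move empties period t or fills period j, so the process ends with $x_t=0$. Then $y_t\le y_{t-1}<C_t$, and the earlier periods are unchanged. Repeating this at most T times gives a lean plan. ■

**Proposition 2.** *Assume (3.2), and let F be either $V_{t-1}$ or $W_{t-1}$.*

*(a) For u ≥ 0 and $m=\min\{u,C_t\}$,*

$$\inf_{0\le c\le m}\{F(u-c)+f_t(c)\}=\min\{F(u),\ F(u-m)+f_t(m)\}.$$

*(b) The function $F(u)-f_t(u)$ is non-decreasing for $0<u\le C_t$.*

**Proof.** We first show that

$$F(v)+f_t(c)\ge F(v-\delta)+f_t(c+\delta)\qquad(0<\delta\le v,\ \ 0<c\le C_t-\delta).\tag{4}$$

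Take a (t−1)-plan with final stock v, and let i be its last active period. The stocks in periods i, …, t−1 are at least v. We can therefore reduce $x_i$ by $\delta'=\min\{\delta,x_i\}$. By (3.2), this saves at least $f_t(c+\delta')-f_t(c)$.

If δ′ < δ, repeat with v − δ′, c + δ′ and δ − δ′ in place of v, c and δ. Each repetition has one active period fewer, so the process ends. The savings add up to at least $f_t(c+\delta)-f_t(c)$. No stock increases, so a lean plan stays lean. This proves (4).

For (a) and 0 < c < m, apply (4) with v = u − c and δ = m − c. For (b) and $0<u'<u\le C_t$, apply it with v = u, c = u′ and δ = u − u′. ■

Define the rotation $\rho_t(y)=(y+d_t)\bmod C_t$ of the interval $[0,C_t)$, and put $u=\rho_t(y)$. We have $u<d_t$ exactly when $y+d_t\ge C_t$. In that case $W_{t-1}(y+d_t)=+\infty$, because $C_t\ge C_{t-1}$. Conditioning on $x_t$ and using Proposition 2(a), we obtain, for $0\le y<C_t$,

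$$W_t(y)=h_t(y)+\begin{cases}W_{t-1}(u)+f_t(C_t),&u<d_t,\\[2pt] \min\{W_{t-1}(u),\ W_{t-1}(0)+f_t(u)\},&u\ge d_t.\end{cases}\tag{5}$$

By induction, every value $W_t(y)$ other than +∞ is attained. The plan $x_s=d_s$ shows that $W_t(0)$ is finite.

## 4. The values of the lean plans

Recursion (5) is needed at only O(T) stock levels per period, and whole intervals of these levels can be updated at once. A single crossover combined with lazy tree updates is also used by Papadopoulos (2026b), for an uncapacitated model with quantity discounts and no set-up costs.

**Proposition 3.** *A list of at most T + 1 pairs (y, w), sorted by distinct keys y and with values w ∈ ℝ ∪ {+∞}, can be stored so that:*

*(a) insertion, deletion, splitting at a key, concatenation, and adding a constant to all keys or all values take O(log T) time;*

*(b) the first pair passing a monotone test is found with O(log T) tests and O(log T) other operations;*

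*(c) given an explicit function φ with p pieces, replacing every w by w + φ(y), or every w by φ(y), takes O(p log(2 + T/p)) time.*

**Proof.** Store the pairs in the leaves of a 2–3 tree (Aho et al., 1974). Each node holds its first and last pair and a map still to be applied to its children. The map has one of the forms

$$(y,w)\mapsto(y+s,\ w+\pi(y)),\qquad (y,w)\mapsto(y+s,\ \pi(y)),$$

where π is a polynomial of degree at most κ. These maps are closed under composition. Applying or composing them takes O((κ+1)²) = O(1) operations.

Before descending from a node or restructuring it, pass its map to its children. Afterwards, recompute its first and last pair from theirs. The usual tree procedures then give (a). For (b), descend repeatedly to the first child whose last pair passes the test.

For (c), traverse the tree from left to right while advancing a pointer through the pieces of φ. If the first and last keys of a node lie in the same piece, apply the corresponding map to that node. Otherwise expand the node and visit its children. At height ℓ there are at most $(T+1)/2^\ell$ nodes. At most p of them are expanded, since their key ranges are disjoint. The time is therefore of order

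$$p+\sum_{\ell\ge0}\min\{p,(T+1)/2^\ell\}=O(p\log(2+T/p)).\qquad ■$$

**Theorem 1.** *The CLSP with non-decreasing capacities and non-speculative costs can be solved in O(P log(2 + T²/P)) time for explicit costs, and in O(T²) time for oracle costs.*

**Proof.** The algorithm makes three passes.

*First pass: the stock levels.* Put $Y_T=\{0\}$ and, for t = T, …, 1,

$$Z_t=\rho_t(Y_t),\qquad E_t=\{u\in Z_t:u\ge C_{t-1}\},\qquad Y_{t-1}=\{0\}\cup(Z_t\setminus E_t).$$

Since $|Y_{t-1}|\le|Y_t|+1-|E_t|$, all these sets have at most T + 1 elements, and $\sum_t|E_t|\le T$. A rotation consists of one split, two translations and one concatenation. The pass thus takes O(T log T) time. We record each $E_t$ and whether $0\in Z_t$.

*Second pass: the values.* Start with the pairs $(y,W_0(y))$ for $y\in Y_0$. Given the pairs $(y,W_{t-1}(y))$ for $y\in Y_{t-1}$, proceed as follows.

1. Read $w_0=W_{t-1}(0)$. Delete the key 0 if $0\notin Z_t$, and insert the keys of $E_t$ with value +∞.
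2. Split the list into A, with the keys below $d_t$, and B, with the others. Add $f_t(C_t)$ to the values in A.
3. Find the smallest positive key u of B whose value is at least $w_0+f_t(u)$. Call it $\theta_t$, with $\theta_t=+\infty$ if there is none. At each key $u\ge\theta_t$ of B, replace the value by $w_0+f_t(u)$.
4. Add $-d_t$ to the keys of B and $C_t-d_t$ to those of A. Concatenate B and A, in this order.
5. Add $h_t(y)$ to the value at each key y.

After step 1 the list represents $W_{t-1}$ on $Z_t$. By Proposition 2(b), the test in step 3 is monotone, so that step computes the minimum in (5) at every positive key of B. At the key 0, the two terms of the minimum are equal. Step 4 applies $\rho_t^{-1}$. The final list therefore represents $W_t$ on $Y_t$.

*Third pass: the plan.* Start from $y_T=0$. For t = T, …, 1, put $u=\rho_t(y_t)$ and

$$(x_t,y_{t-1})=\begin{cases}(C_t,u),&u<d_t,\\ (0,u),&d_t\le u<\theta_t,\\ (u,0),&u\ge\theta_t.\end{cases}$$

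If $y_t\in Y_t$ and $W_t(y_t)$ is finite, this choice attains (5). Then $W_{t-1}(y_{t-1})$ is finite, and so $y_{t-1}\in Y_{t-1}$. By induction we reach $y_0=0$ with a plan of cost $W_T(0)$. It is optimal by Proposition 1.

*Running time.* The insertions of step 1 take O(T log T) time in total. Each test in step 3 takes $O(\log 2p_t)$ time, by binary search among the pieces. For every p ≥ 1,

$$\log T\cdot\log 2p\ \le\ (\log 2p)^2\log(2+T/p)=O(p\log(2+T/p)).$$

Hence the searches, and all the O(T log T) terms, are absorbed by the bound of Proposition 3(c). By Jensen's inequality with weights $p_t/P$, the total time is of order

$$\sum_{t=1}^Tp_t\log(2+T/p_t)\ \le\ P\log(2+T^2/P).$$

For oracle costs, perform the same steps on sorted arrays, in O(T) time per period. ■

The theorem also gives high-precision solutions for some costs that are not piecewise polynomial. Consider the example of Piñeyro et al. (2013), with integer data, $f_t(x)=t+x$ for x > 0, and $h_t(y)=2y+\sqrt y$. Let Δ ≥ 2 bound the total demand, and let 0 < ε ≤ 1.

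Cover [1, Δ] by the O(log Δ) intervals (4c/9, c] with $c=(3/2)^{2i}$, i = 0, 1, …. On each, the binomial series of $\sqrt y$ about c converges geometrically. Truncation at degree O(log(TΔ/ε)) gives error at most ε/(2T). Keep the value 0 at zero, and continue the approximate holding cost with slope 2 beyond Δ. It rises by at least 1 per unit, so Definition 1 still holds. Counting the factor (κ+1)² from Proposition 3, we obtain a plan within additive error ε in O(T log T · log Δ · log²(TΔ/ε)) operations.

## 5. Lower bounds on the running time

We use the following theorem of Ben-Or (1983). An algebraic computation tree that decides membership in a subset of $\mathbb R^N$ with Γ connected components has depth at least $c_1\log\Gamma-c_2N$, for absolute constants $c_1,c_2>0$. The algorithm of Theorem 1 for explicit costs belongs to this model.

**Theorem 2.** *Consider instances with integer demands, a stationary integer capacity, and non-decreasing, concave, non-speculative costs that vanish at zero.*

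*(a) For 3T ≤ P ≤ T², every algebraic computation tree that finds an optimal plan for piecewise linear costs with at most P pieces has depth Ω(P log(2 + T²/P)).*

*(b) For oracle costs, every randomized algorithm that finds an optimal plan with probability at least 2/3 needs Ω(T²) evaluations in the worst case.*

**Proof.** Take positive integers n and p with 2n + 1 ≤ T, and define

$$g(y)=\sum_{a=1}^n\min\{y,a\},\qquad M=2p\,g(n).$$

The capacity is n + 1. The demand is 1 in period 1 and in periods n + 1, …, 2n + 1, and is 0 otherwise. Production incurs only a set-up cost. This cost is M in periods 1, …, n, and $M-p\,g(j)$ in period n + 1 + j for j ≥ 0. The holding costs are zero after period n. The functions $h_1,\dots,h_n$ will be non-decreasing, concave and zero at zero, and H denotes their sum. The set-up costs are non-increasing and at least M/2, so Definition 1 holds.

Every feasible plan produces in period 1. It produces at least once more, since the total demand is n + 2. A plan with three or more set-ups costs at least 2M, and so does a plan with a second set-up by period n. If the second and last set-up is in period n + 1 + j, where 0 ≤ j ≤ n, then at least j units are held in periods 1, …, n. The two lots j + 1 and n + 1 − j hold exactly j units there. Therefore

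$$\mathrm{OPT}=2M+\min_{0\le j\le n}\{H(j)-p\,g(j)\}.\tag{6}$$

Moreover, a plan of cost below 2M has its second set-up in a period n + 1 + j with $H(j)<p\,g(j)$.

*(a)* Let n = pk for a positive integer k. For real numbers

$$a_{tl}\in[(l-1)k+1,\ lk],\qquad 1\le t\le n,\quad 1\le l\le p,\tag{7}$$

put $h_t(y)=\sum_l\min\{y,a_{tl}\}$. The instance has 2T + np pieces, and their lists can be built in O(T + np) operations.

Let $Q(a)=na-a(a-1)/2$. On [0, n], the function g is the linear interpolation of the strictly concave function Q at the integers. Thus g ≤ Q there, with equality exactly at the integers. Let $S\subset\mathbb R^{np}$ consist of the points that satisfy (7), OPT = 2M, and

$$\sum_{t,l}Q(a_{tl})=p\sum_{j=1}^ng(j).\tag{8}$$

Given a tree that finds optimal plans, membership in S can be decided with O(T + np) further operations.

At a point of S, equations (6) and (8) give

$$\sum_{t,l}g(a_{tl})=\sum_{j=1}^nH(j)\ \ge\ p\sum_{j=1}^ng(j)=\sum_{t,l}Q(a_{tl}).$$

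Hence every $a_{tl}$ is an integer. The set S is thus finite, and each of its points is a connected component.

Now divide the periods 1, …, n into p groups of size k. For each group and each l, assign the k integers of the interval (7) to the periods of the group, in any order. Every integer 1, …, n then occurs p times. Thus $H=p\,g$, equation (8) holds, and the point belongs to S. Consequently

$$|S|\ge(k!)^{p^2}\ge(k/e)^{np}.$$

By Ben-Or's theorem, the depth of the original tree is at least $c_1np\log(k/e)-O(T+np)$. When n ≥ T/6, this is Ω(np log k) for all k at least some absolute constant $k_0\ge2$.

Finally, for $T\ge3k_0$, choose

$$p=\min\{\lfloor P/(3T)\rfloor,\ \lfloor T/(3k_0)\rfloor\},\qquad k=\lfloor T/(3p)\rfloor.$$

Then T/6 ≤ n ≤ T/3 and 2T + np ≤ P. Also np = Ω(P) and $k\ge\max\{k_0,\lfloor T^2/P\rfloor\}$. This proves (a).

*(b)* Take p = n = ⌊(T−1)/2⌋, and let the base instance have $h_1=\dots=h_n=g$. For 1 ≤ s, j ≤ n, form the instance $I_{sj}$ by lowering $h_s(j)$ by 1/2, keeping its other values at the integers, and interpolating linearly. The adjacent slopes n − j + 1 and n − j both become n − j + 1/2, so $h_s$ remains concave and non-decreasing. Every optimal plan of $I_{sj}$ has its second set-up in period n + 1 + j.

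One evaluation distinguishes at most two of these n² instances from the base instance. A deterministic algorithm with at most q evaluations therefore returns its base answer on all but at most 2q of them. That answer is optimal for at most n of them. Averaging over the random choices of a randomized algorithm gives (2q + n)/n² ≥ 2/3. Hence q = Ω(T²). ■

## 6. The CLSP under a single non-speculative condition

In this section $C_t=C$ for all t. We first drop (3.1), which permits arbitrary non-negative set-up costs. Lean plans need no longer be dominant, but a threshold survives. A related threshold rule for full-capacity orders is known in stochastic inventory theory (Gallego and Toktay, 2004).

**Theorem 3.** *Suppose that the capacity is stationary, that (3.2) holds, and that $h_t(y+C)-h_t(y)$ is non-decreasing in y ≥ 0 for each t, as it is for convex $h_t$. Then the CLSP with explicit costs can be solved in O(P log T) time.*

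**Proof.** A t-plan with final stock y exists exactly when $0\le y\le U_t=tC-R_t$. Write $F=V_{t-1}$, $U=U_{t-1}$, $K=f_t(C)$ and $m=\min\{u,C\}$. By Proposition 2(a),

$$V_t(y)=h_t(y)+\tilde F(y+d_t),\qquad \tilde F(u)=\min\{F(u),\ F(u-m)+f_t(m)\}.$$

In particular, by induction, $V_t$ is finite on $[0,U_t]$. Define $\gamma(u)=F(u)-F(u-m)-f_t(m)$ for 0 ≤ u ≤ U, and γ(u) = +∞ for u > U. Note that γ(0) = 0.

*The threshold.* We show by induction that $V_t(y+C)-V_t(y)$ is non-decreasing on $[0,U_t]$, with +∞ allowed. This is trivial for t = 0. Assume it for t − 1. Then γ is non-decreasing on [C, ∞). By Proposition 2(b) it is non-decreasing on (0, C], and hence on (0, ∞). For 0 ≤ u ≤ U,

$$\tilde F(u+C)-\tilde F(u)=K+\min\{0,\gamma(u+C)\}+\max\{0,\gamma(u)\},$$

which is non-decreasing. For U < u ≤ U + C the difference is +∞. Translating by $d_t$ and adding $h_t$ preserve the property, which completes the induction.

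*The update.* Call y a *grid point* of period t if $y+R_t\equiv R_j\pmod C$ for some 0 ≤ j ≤ T. Both 0 and $U_t$ are grid points. We store the triples

$$(y,w,w')=(y,\ V_t(y),\ V_t(y+C))$$

for the O(T²) grid points in $[0,U_t+C)$. For t = 0 this requires only sorting at most T + 1 residues.

Given the list of period t − 1, let $\theta_t$ be the smallest positive grid point u of that period with γ(u) ≥ 0. Then $\theta_t\le U+C$, and two monotone searches find it. For 0 < u < C, test $w\ge F(0)+f_t(u)$ at the key u. For u ≥ C, test $w'\ge w+K$ at the key u − C, counting the test as passed if $w'=+\infty$.

For each grid point $u\in[0,U+2C)$, the pair $(\tilde F(u),\tilde F(u+C))$ comes from one old triple:

| Range of u | Old key | New pair |
|---|---|---|
| $u<\theta_t-C$ | $u$ | $(w,\ w')$ |
| $\theta_t-C\le u<\theta_t$ | $u$ | $(w,\ w+K)$ |
| $\theta_t\le u<C$ | $u$ | $(F(0)+f_t(u),\ w+K)$ |
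| $u\ge\max\{\theta_t,C\}$ | $u-C$ | $(w+K,\ w'+K)$ |

Concatenate these four sublists, discard the keys below $d_t$, and subtract $d_t$ from the other keys. Then add $h_t(y)$ and $h_t(y+C)$ to the two values at each key y. The result is the list of period t.

*Running time.* The sublists may come from overlapping parts of the old list. We therefore make the tree of Proposition 3 persistent by copying each node before changing it (path copying; see Driscoll et al., 1989). Subtrees can then be shared. A pending map now translates the key and replaces each value by a polynomial in the key plus one of 0, w, w′. These maps are again closed under composition.

The tree represents O(T²) leaves, so its height is O(log T). Period t uses O(1) searches, splits, concatenations and traversals. Each traversal expands $O(p_t)$ nodes per level. The period thus takes $O(p_t\log T)$ time.

To recover a plan, go backwards from $y_T=0$ with $u=y_t+d_t$. Set $x_t=\min\{u,C\}$ if $u\ge\theta_t$, and $x_t=0$ otherwise. Each choice attains the recursion and leads to a grid point $y_{t-1}=u-x_t$ of finite value. The plan has cost $V_T(0)$ and is optimal. ■

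For linear costs and one batch per period, Theorem 3 improves the O(T² log T) bound of Van Vyve (2007) to O(T log T).

We next drop (3.2). Contrary to a remark of Piñeyro et al. (2013), stationary concave costs need not satisfy it: take $f_t(x)=\sqrt x$, $h_t=0$, C = a = 4 and c = δ = 1. They do satisfy (3.1) whenever the holding costs are non-decreasing.

We use matrix searching, as Papadopoulos (2026a) does on a larger state space. Suppose that the defined entries of each row of an O(T) × O(T) matrix form a prefix, with lengths non-increasing down the rows. Suppose also that the Monge inequality $A_{ij}+A_{i'j'}\le A_{ij'}+A_{i'j}$ holds for i < i′ and j < j′ whenever the four entries are defined. With constant-time access to entries, all row minima can then be found in O(Tα(T)) time (Klawe and Kleitman, 1990), or in O(T) expected time (Chan, 2021).

**Theorem 4.** *The CLSP with a stationary capacity and concave oracle costs satisfying (3.1) can be solved exactly in O(T²α(T)) deterministic time, or in O(T²) expected time.*

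**Proof.** By concavity, every optimal plan of the continuous problem is a convex combination of optimal extreme points. Hence some extreme point minimizes $\sum_ty_t$ among all optimal plans, and its quantities belong to G. Call a period *fractional* if $0<x_t<C$. In an extreme point, any two fractional periods are separated by a zero stock (Florian and Klein, 1971).

We claim that this plan is lean. Otherwise let t be the first period with $y_t\ge C$, so that $x_t>0$, and let j be the next period below capacity. If $x_j=0$, move the lot $x_t$ to j. If $x_j>0$, then $y_j\ge x_j$, because $y_{j-1}\ge C\ge d_j$. The stock stays at least $x_j$ until the next period j′ below capacity, which exists because $y_T=0$. Period j′ cannot be fractional, so it is idle, and we move the lot $x_j$ to j′. In both cases (3.1) gives an optimal plan with smaller total stock, a contradiction.

Each stock is linked to an earlier or a later zero stock by periods that produce 0 or C. Hence $y_t=(R_j-R_t)\bmod C$ for some 0 ≤ j ≤ T. We apply dynamic programming to these at most T + 1 levels per period. Their sorted orders are rotations of one another.

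Let Φ(v) be the value computed for level v of period t − 1, and discard the levels of infinite value. For each level y of period t, with $u=y+d_t$, we must minimize $\Phi(v)+f_t(u-v)$ subject to 0 ≤ u − v ≤ C, and then add $h_t(y)$. We use two matrices.

- For the rows u < C, the constraint is v ≤ u. Order the rows by decreasing u and the columns by increasing v.
- For the rows u ≥ C, the constraint is v ≥ u − C. Use the opposite orders.

In both matrices the defined entries form prefixes of non-increasing length, and the concavity of $f_t$ gives the Monge inequality. Two matrix searches per period give the stated bounds, and the minimizing columns give the plan. ■

## 7. Conclusions

The CLSP with non-decreasing capacities and non-speculative costs can be solved in O(P log(2 + T²/P)) operations for explicit costs, and in O(T²) operations for oracle costs. Neither result needs concavity. In the models and range of Theorem 2, neither bound can be improved, even for the stationary capacities and concave costs of Piñeyro et al. (2013). For stationary capacities, one of the two non-speculative conditions can be dropped under the convexity or concavity assumptions of Section 6. We leave open whether near-linear time is possible for concave piecewise linear holding costs together with arbitrary set-up costs.
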